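# From Trees to Complementary Forests

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare two-block Gibbs samplers for Markov random fields (MRFs) on bipartite graphs. Hamze and de Freitas asserted that the maximal correlation of a two-tree partition never exceeds the value $\rho$ for the checker-board. We prove a quantitative gain that holds for all potentials. A sampler that switches between two complementary partitions, such as the rows and the columns of a grid, obeys the checker-board correlation bound with $\rho$ replaced by $\rho/(2-\rho)$. Averaged over the two partitions, the excess asymptotic variance of every function is at most half its checker-board value. Both bounds are attained, and both extend to a gain of $k$ with $k$ partitions. For a single fixed partition, we show that the original assertion is false on the $2\times2$ grid, and that the best possible bound is exactly $(1+\rho)/(3-\rho)$.

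## 1 INTRODUCTION

Blocking is a standard way of accelerating Gibbs samplers (Liu, Wong and Kong 1994, Roberts and Sahu 1997). For MRFs on a grid, Hamze and de Freitas (2004) proposed resampling two induced trees in turn. Their Theorem 1 states that $\gamma_W\le\rho$, where $\gamma_W$ is the maximal correlation between the trees and $\rho$ is that between the two colours of the checker-board. It claims no margin of improvement, and its proof is a sketch for the $2\times2$ grid.

The best general comparison that we know of comes from the even/odd reduction of Blanca, Caputo, Sinclair and Vigoda (2017), carried over to entropy by Caputo and Parisi (2020). It gives $1-\gamma_W\ge(1-\rho)/2$, which allows trees to be twice as slow as the checker-board. Sharper results need assumptions on the potentials, such as Gaussianity (Roberts and Sahu 1997) or a spectral condition on pairwise dependence (Leake and Li 2026). Mak and Hobert (2026) show that blocking preserves the existence of a spectral gap. Anshu, Arad and Vidick (2016) amplify gaps using large overlapping blocks.

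In this paper, we turn the factor-two loss into a factor-two gain, with no condition on the potentials. The key is to study a partition together with its *complement*, which keeps exactly the edges that the first partition cuts. An operator inequality for such families (Theorem 1) yields the gain in variance and in maximal correlation (Theorem 2). It also gives the optimal bound for a fixed partition (Theorems 3 and 4), which corrects the original statement.

## 2 FOREST SAMPLING FOR MRFS

### 2.1 MODEL SPECIFICATION

Let $\mathcal G(\mathcal V,\mathcal E)$ be a finite connected bipartite graph. Given the observations $y$, the field $X$ has density

$$\pi(x)=\frac1Z\prod_{i\in\mathcal V}\phi_i(x_i,y_i)\prod_{(i,j)\in\mathcal E}\psi_{ij}(x_i,x_j)$$

with respect to a product measure. The potentials are positive, the states may be discrete or continuous, and no $X_i$ is constant.

A *partition* $W=(W_1,W_2)$ divides $\mathcal V$ into two nonempty blocks. It *cuts* the edges that join $W_1$ to $W_2$. The checker-board (CB) partition $V=(V_1,V_2)$ cuts every edge. We write

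$$\gamma_W=\gamma(X_{W_1},X_{W_2})=\sup_{f,g}\,corr\big(f(X_{W_1}),g(X_{W_2})\big),\qquad \rho=\gamma_V .$$

We assume $\rho<1$, which is automatic for finite state spaces.

### 2.2 FOREST SAMPLING ALGORITHM

The *$W$-sampler* alternately redraws $X_{W_1}$ and $X_{W_2}$ from their conditional distributions. Two such *updates* make a *sweep*. A block that induces a forest can be redrawn exactly by forward filtering and backward sampling, as in (Hamze and de Freitas 2004).

We call partitions $W^1,\dots,W^k$ a **complementary family** if every edge is cut by exactly one of them. The CB alone is such a family, with $k=1$. Every other partition $W$ forms a family with $k=2$ together with its complement $W^*$, defined by

$$W_1^*=(W_1\cap V_1)\cup(W_2\cap V_2).$$

Here are three examples on the grid.

- *Rows and columns.* The partitions into odd and even rows, and into odd and even columns, are complements. All four blocks are unions of paths.
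- *Combs.* Let $W_1$ consist of the top row and the odd columns of the interior rows. Then $W_1$ and $W_2$ are trees. The cut edges form horizontal paths with leaves attached, so both blocks of $W^*$ are forests.
- *Strips.* Alternating strips of width $w$, in both directions and with all $w$ offsets, form a family with $k=2w$. Their blocks have treewidth at most $w$.

Hamze and de Freitas observed that one may mix the kernels of different partitions. We analyse the following mixture.

> **Forest sampling with run length $n$**
>
> In each round:
> - Draw $j\in\{1,\dots,k\}$ and $b\in\{1,2\}$ uniformly and independently.
> - Perform $n$ updates of the $W^j$-sampler, starting with the block $W^j_b$.

All our comparisons count block updates. With $N$ grid nodes and $q$ states per node, a forest update costs $O(Nq^2)$ operations and a CB update costs $O(Nq)$.

## 3 THEORETICAL JUSTIFICATION

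We work in the Hilbert space $L_0^2$ of functions with zero mean and finite variance under $\pi$, so that $\|h\|^2=var(h)$. Inequalities between operators refer to their quadratic forms. For $S\subseteq\mathcal V$, define the orthogonal projections

$$P_Sh=\mathbb E[h\mid X_{\mathcal V\setminus S}],\qquad \Pi_S=I-P_S .$$

By the tower property,

$$S\subseteq S'\ \Longrightarrow\ \Pi_{S'}\Pi_S=\Pi_S\ \text{ and }\ \Pi_S\le\Pi_{S'}. \tag{1}$$

If $S$ and $S'$ are disjoint and no edge joins them, conditional independence gives $P_SP_{S'}=P_{S'}P_S=P_{S\cup S'}$. For such sets,

$$\Pi_S\Pi_{S'}\ge0\quad\text{and}\quad\Pi_{S\cup S'}\le\Pi_S+\Pi_{S'} . \tag{2}$$

To each partition we attach the operator

$$M_W=\Pi_{W_1}+\Pi_{W_2}.$$

Let $Z_0,Z_1,\dots$ be the states of the stationary $W$-sampler after successive updates. The asymptotic variance per sweep is

$$v_W(h)=\lim_{T\to\infty}T\,var\Big(\frac1{2T}\sum_{s=1}^{2T}h(Z_s)\Big).$$

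The next lemma collects standard facts about two projections; see (Liu et al. 1994, Greenwood, McKeague and Wefelmeyer 1998, Qin 2022).

**Lemma 1** *Let $W$ be a partition.*

*(i) The bottom of the spectrum of $M_W$ is $1-\gamma_W$.*

*(ii) The two alternating products of $P_{W_1}$ and $P_{W_2}$ with $n$ factors each have norm $\gamma_W^{\,n-1}$. Their sum is $(2I-M_W)(I-M_W)^{n-1}$.*

*(iii) If $\gamma_W<1$, then $v_W(h)=\langle h,M_W^{-1}h\rangle$.*

**Proof:** See appendix.

We call $v_W(h)-var(h)$ the *excess variance*. It compares the sampler with one independent draw per sweep. Our first result says that the excess variances of a whole complementary family add up to at most that of the CB.

**Theorem 1** *For every complementary family, the operators $M_{W^j}$ are invertible and*

$$\sum_{j=1}^k\big(M_{W^j}^{-1}-I\big)\le M_V^{-1}-I. \tag{3}$$

*Equivalently, for every $h\in L_0^2$,*

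$$\frac1k\sum_{j=1}^k v_{W^j}(h)-var(h)\ \le\ \frac1k\big(v_V(h)-var(h)\big).$$

**Proof:** See appendix.

The average on the left is the asymptotic variance obtained by dividing a budget of sweeps equally among independent runs of the $k$ samplers. The proof combines a dual bound on $M_W^{-1}$, of the kind familiar from Thomson's principle, with pair counting in the manner of Knabe (1988).

More can be said about node marginals. For $h=h(X_i)$ with $i\in W_1$, the Rao-Blackwellised estimator averages $\mathbb E[h\mid X_{W_2}]$ over sweeps, and symmetrically for $i\in W_2$. Let $v^{rb}_W(h)$ be its asymptotic variance. Proposition 1 of Hamze and de Freitas concerns a single term of this average. The following result accounts for all autocorrelations.

**Proposition 1** *Let $h\in L_0^2$ depend only on $X_i$. Then $v_W(h)\le v_V(h)$ for every partition $W$. For every complementary family,*

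$$\frac1k\sum_{j=1}^k v^{rb}_{W^j}(h)\ \le\ \frac1k\Big(v^{rb}_V(h)+\|P_{\{i\}}h\|^2\Big)\ \le\ \frac2k\,v^{rb}_V(h).$$

**Proof:** See appendix.

We now turn to maximal correlation. By Lemma 1, states of the CB sampler that are $n$ updates apart have maximal correlation $\rho^{n-1}$.

**Theorem 2** *Given a complementary family of size $k$, put*

$$r=\frac{\rho}{k-(k-1)\rho}.$$

*Let $n=1$, or let $n$ be even with $n\le1/(1-r)$. Let $X^{(t)}$ be the state of the stationary forest sampler after $t$ rounds. Then*

$$\gamma\big(X^{(0)},X^{(t)}\big)\le\Big(\frac{1+r}{2}\,r^{\,n-1}\Big)^{t}.$$

**Proof:** See appendix.

For a complementary pair, $r=\rho/(2-\rho)$, which is strictly below $\rho$ whenever $\rho>0$. With $n=2$ and $\rho\ge2/3$, the rate per sweep is at most $\rho/(2-\rho)^2$, strictly below the CB rate $\rho^2$.

In general, the rate per update is at most $r^{1-1/n}$. Take the largest admissible $n$ and let $\rho\to1$. Since $1-r\sim k(1-\rho)$, the relaxation time is then at most $(1+o(1))/k$ times that of the CB.

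Next we ask what can be guaranteed without switching partitions.

**Theorem 3** *For every partition $W$ and every $h\in L_0^2$, we have $v_W(h)\le v_V(h)+\frac12var(h)$. Moreover,*

$$\frac1{1-\gamma_W}\le\frac1{1-\rho}+\frac12,\qquad\text{that is,}\qquad\gamma_W\le\frac{1+\rho}{3-\rho}.$$

**Proof:** See appendix.

The factor $2$ in the earlier comparison thus becomes an additive $1/2$. Section 4 shows that this constant cannot be reduced, whatever the value of $\rho$.

It does disappear for attractive models. Call the field *attractive* if its state spaces are finite and totally ordered, and

$$\psi_{ij}(a\vee a',b\vee b')\,\psi_{ij}(a\wedge a',b\wedge b')\ge\psi_{ij}(a,b)\,\psi_{ij}(a',b')$$

on every edge. The following is an application of the censoring idea of Peres and Winkler (2013), in the operator form of Fill and Kahn (2013).

**Proposition 2** *For an attractive field, $\gamma_W\le\rho$ for every partition $W$.*

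**Proof:** See appendix.

## 4 EXTREMAL EXAMPLES

Two families of examples show that our bounds are best possible. The first is Gaussian. Here the factor two reflects the classical advantage of line over point Gauss–Seidel iteration (Varga 1962).

**Proposition 3** *For a centred Gaussian MRF and a linear function $h$, the variance inequality of Theorem 1 is an equality. For every $k$ and $\rho$, a Gaussian MRF on the cube $\{0,1\}^k$ attains the bound of Theorem 2.*

**Proof:** See appendix.

The second family lives on the $2\times2$ grid, with edges $12,34,13,24$. The CB is $V=(\{1,4\},\{2,3\})$ and the two trees are $W=(\{1,2\},\{3,4\})$.

**Theorem 4** *For every $\rho_0\in[0,1)$ and $\varepsilon>0$, there is an MRF on the $2\times2$ grid, with finitely many states and positive potentials, such that*

$$|\gamma_V-\rho_0|<\varepsilon\qquad\text{and}\qquad\Big|\gamma_W-\frac{1+\rho_0}{3-\rho_0}\Big|<\varepsilon .$$

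*All edges can be given the same symmetric potential $\psi$, and all nodes the same potential $\phi$.*

**Proof:** See appendix.

Since

$$\frac{1+\rho_0}{3-\rho_0}-\rho_0=\frac{(1-\rho_0)^2}{3-\rho_0}>0,$$

Theorem 1 of Hamze and de Freitas is false as stated. The two colours can be almost independent while the two trees have correlation close to $1/3$.

The construction hides a single defect on one of the four edges. Each tree can tell whether the defect lies on its own edge, and these two events exclude each other. Each colour class learns one bit about the location, and for $\rho_0=0$ these two bits are independent. This four-point law is the well-known counterexample to Ingleton's inequality for entropies; see (Csirmaz and Csirmaz 2026). Our task is to realise it with pairwise potentials without creating further correlation between the colours.

## 5 CONCLUSION

We compared the checker-board with families of partitions that cut each edge exactly once. Theorems 1 and 2 showed that a family of size $k$ gains a factor $k$ in excess variance and, for slowly mixing fields, in relaxation time. On the grid, forests achieve $k=2$ for all potentials. Theorems 3 and 4 determined the worst case for a fixed partition: it can be worse than the checker-board, but by at most $1/2$ in the quantity $1/(1-\gamma)$.

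## APPENDIX: PROOFS

When a single partition $W$ is under discussion, we write $P_b=P_{W_b}$.

**Proof of Lemma 1:** The ranges of $P_1$ and $P_2$ are the centred functions of $X_{W_2}$ and of $X_{W_1}$. Hence $\gamma_W=\|P_1P_2\|$.

(i) Let $R(f,g)=f+g$ on the direct sum of these ranges. Then $P_1+P_2=RR^*$, and

$$\|R\|^2=\sup_{\|f\|^2+\|g\|^2=1}\big(1+2\langle f,g\rangle\big)=1+\gamma_W .$$

Now use $M_W=2I-P_1-P_2$.

(ii) If $A$ is the alternating product with $n\ge2$ factors that begins with $P_1$, then $AA^*=(P_1P_2P_1)^{n-1}$. This gives its norm, and the other product is symmetric. Let $U_n$ be the sum of the two products. Then $U_1=2I-M_W$ and $(P_1+P_2)U_n=U_n+U_{n+1}$, so $U_{n+1}=(I-M_W)U_n$.

(iii) Averaged over the parity of $s$, the covariance of $h(Z_s)$ and $h(Z_{s+n})$ is $\frac12\langle h,U_nh\rangle$. By (ii) these covariances are summable, so

$$2v_W(h)=\Big\langle h,\Big(I+\sum_{n\ge1}U_n\Big)h\Big\rangle .$$

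Since $M_WU_n=U_n-U_{n+1}$, we have $M_W(I+\sum_nU_n)=M_W+U_1=2I$. ∎

**Proof of Theorem 1:** Label each node by the vector $a\in\{1,2\}^k$ that records its block in each partition. Let $C_a$ be the set of nodes with label $a$, and let $d$ denote Hamming distance. Adjacent nodes have labels at distance exactly $1$. This has two consequences.

- No edge joins $C_a$ to $C_b$ when $d(a,b)\ge2$.
- Any path between two nodes with the same label has even length. As $\mathcal G$ is connected, each $C_a$ lies inside $V_1$ or inside $V_2$.

Put $L=\sum_a\Pi_{C_a}$. Applying (2) within each colour class gives $M_V\le L$. Each $C_a$ lies in one block of $W^j$, so (1) gives $L\le2^kM_{W^j}$. Since $M_V\ge(1-\rho)I$, all these operators are invertible, and $L^{-1}\le M_V^{-1}$.

We need a dual bound. Let $W$ be a member of the family, and suppose that $h=h_1+h_2$ with $\Pi_{W_b}h_b=h_b$. With $z=M_W^{-1}h$, the Cauchy–Schwarz inequality gives

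$$\langle h,z\rangle=\sum_{b=1}^2\langle h_b,\Pi_{W_b}z\rangle\le\big(\|h_1\|^2+\|h_2\|^2\big)^{1/2}\langle z,M_Wz\rangle^{1/2}.$$

As $\langle z,M_Wz\rangle=\langle h,z\rangle$, it follows that

$$\langle h,M_W^{-1}h\rangle\le\|h_1\|^2+\|h_2\|^2. \tag{4}$$

Now fix $h$. Set $u=L^{-1}h$ and $u_a=\Pi_{C_a}u$. Then

$$\sum_au_a=h,\qquad\sum_a\|u_a\|^2=\langle u,Lu\rangle=\langle h,L^{-1}h\rangle\le\langle h,M_V^{-1}h\rangle .$$

By (1), we may apply (4) to $W^j$ with $h_1=\sum_{a_j=1}u_a$ and $h_2=\sum_{a_j=2}u_a$. Two labels $a,b$ agree in $k-d(a,b)$ coordinates, so summing over $j$ gives

$$\begin{aligned}\sum_{j=1}^k\langle h,M_{W^j}^{-1}h\rangle&\le\sum_{a,b}\big(k-d(a,b)\big)\langle u_a,u_b\rangle\\&=(k-1)\|h\|^2+\sum_a\|u_a\|^2-\sum_{d(a,b)\ge2}\big(d(a,b)-1\big)\langle u_a,u_b\rangle .\end{aligned}$$

When $d(a,b)\ge2$, we have $\langle u_a,u_b\rangle=\langle u,\Pi_{C_a}\Pi_{C_b}u\rangle\ge0$ by (2). Dropping the last sum proves (3). Lemma 1(iii) gives the variance form. ∎

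**Proof of Proposition 1:** Take any partition $W$, numbered so that $i\in W_1$. It belongs to a complementary family, so $\gamma_W<1$ by Theorem 1. We have $P_2h=h$. Put $c_t=\langle h,(P_2P_1P_2)^th\rangle\ge0$.

At a lag of $t$ sweeps, $h$ has autocovariance $c_t$ and $P_1h$ has autocovariance $c_{t+1}$. Since $X_i$ is redrawn only once per sweep,

$$v_W(h)=c_0+2\sum_{t\ge1}c_t,\qquad v_W^{rb}(h)=c_1+2\sum_{t\ge2}c_t .$$

Hence the excess variance equals $v_W^{rb}(h)+c_1$, and $0\le c_1\le v^{rb}_W(h)$.

In particular, every excess variance of $h$ is nonnegative. Applying Theorem 1 to the pair $W,W^*$ and dropping the term for $W^*$ gives $v_W(h)\le v_V(h)$.

For the CB, the Markov property gives $c_1=\|P_{\{i\}}h\|^2$. Theorem 1 then yields

$$\sum_jv^{rb}_{W^j}(h)\le v_V(h)-var(h)=v_V^{rb}(h)+\|P_{\{i\}}h\|^2\le2v_V^{rb}(h).\qquad∎$$

**Proof of Theorem 2:** Put $\Gamma_j=I-M_{W^j}$, whose spectrum lies in $[-1,1)$. On this interval define

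$$p(z)=\tfrac12(1+z)z^{n-1},\qquad\lambda(z)=\frac{1+z}{1-z}.$$

By Lemma 1(ii), the forward operator of one round is $F=\frac1k\sum_jp(\Gamma_j)$. It is self-adjoint, so $\gamma(X^{(0)},X^{(t)})=\|F^t\|=\|F\|^t$. We must show that $\|F\|\le p(r)$.

Since $\lambda(\Gamma_j)=2M_{W^j}^{-1}-I$, Theorem 1 and Lemma 1(i) give

$$\frac1k\sum_j\lambda(\Gamma_j)\le\Big(1+\frac{2\rho}{k(1-\rho)}\Big)I=\lambda(r)I. \tag{5}$$

Let $s=p'/\lambda'$ be the slope of $p$ as a function of $\lambda$. We claim that

$$p(z)\le p(r)+s(r)\big(\lambda(z)-\lambda(r)\big)\qquad(-1\le z<1). \tag{6}$$

For $n=1$, the slope $s(z)=(1-z)^2/4$ is decreasing. Thus $p$ is concave in $\lambda$, and (6) holds.

For even $n$, put $z_0=1-1/n$, so that $r\ge z_0$ by hypothesis. The function $p/\lambda=\frac12(1-z)z^{n-1}$ takes its maximum $c$ at $z_0$. Hence $p\le c\lambda$ everywhere, with equality at $z_0$, and $s(z_0)=c$. Also

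$$s(z)=\tfrac14(1-z)^2z^{n-2}(n-1+nz),$$

and on $[z_0,1)$,

$$\frac{s'}{s}=-\frac2{1-z}+\frac{n-2}{z}+\frac n{n-1+nz}\le-2n+n+1<0 .$$

The function equal to $c\lambda$ for $z\le z_0$ and to $p$ for $z\ge z_0$ is therefore concave in $\lambda$. It dominates $p$, and it has the same value and slope as $p$ at $r$. Its tangent at $r$ gives (6).

Apply (6) to each $\Gamma_j$ by the spectral theorem, and average over $j$. Since $s(r)\ge0$, (5) gives $F\le p(r)I$.

It remains to bound $F$ from below. If $n=1$ or $z\ge0$, then $p(z)\ge0$. If $n$ is even and $z<0$, then

$$-p(z)=\tfrac12(1-|z|)|z|^{n-1}\le c\le c\lambda(z_0)=p(z_0)\le p(r).$$

Hence $F\ge-p(r)I$. ∎

**Proof of Theorem 3:** If $W$ is the CB, there is nothing to prove. Otherwise apply (3) to $W$ and $W^*$. Since $M_{W^*}\le2I$,

$$M_W^{-1}\le M_V^{-1}+I-M_{W^*}^{-1}\le M_V^{-1}+\tfrac12I .$$

Parts (iii) and (i) of Lemma 1 give the two claims. ∎

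**Proof of Proposition 2:** The density $\pi$ is log-supermodular. Hence each law $\pi(\cdot\mid x_{\mathcal V\setminus S})$ is stochastically increasing in $x_{\mathcal V\setminus S}$ (Holley 1974), and under it any two increasing functions have nonnegative covariance (Fortuin, Kasteleyn and Ginibre 1971). So every $P_S$ maps increasing functions to increasing functions, and $\langle f,P_Sg\rangle\le\langle f,g\rangle$ for increasing $f,g$.

Put $A=W_1\cap V_1$, $B=W_2\cap V_1$, $C=W_1\cap V_2$ and $D=W_2\cap V_2$. For increasing $f,g$,

$$\langle f,P_1g\rangle=\langle P_Cf,P_1P_Ag\rangle\le\langle f,P_CP_Ag\rangle ,$$

and similarly $\langle f,P_2g\rangle\le\langle f,P_BP_Dg\rangle$.

All factors preserve monotonicity, so we can make these replacements one at a time inside a product. Using $P_AP_B=P_{V_1}$, $P_DP_C=P_{V_2}$ and Lemma 1(ii), we get for increasing $f\in L_0^2$ and $t\ge2$,

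$$\langle f,(P_1P_2)^tf\rangle\le\langle f,P_C(P_{V_1}P_{V_2})^{t-1}P_{V_1}P_Df\rangle\le\rho^{2t-2}\|f\|^2 .$$

We may assume $\gamma_W>0$. Then the positive operator $P_2P_1P_2$ has an eigenvector in the range of $P_2$ with eigenvalue $\gamma_W^2$. Centred increasing functions of $X_{W_1}$ span this range, so one such $f$ is not orthogonal to the eigenvector. For that $f$, the left side is at least a fixed positive multiple of $\gamma_W^{2t}$. Let $t\to\infty$. ∎

**Proof of Proposition 3:** Let $Q$ be the precision matrix, and let $Q_W$ be $Q$ with the entries of the edges cut by $W$ set to zero. Write linear functions as $h_u=u^\top QX$. Then $\langle h_u,h_z\rangle=u^\top Qz$ and $cov(h_u,X_i)=u_i$.

Let $z$ be supported on $S$, with $z_S=Q_{SS}^{-1}(Qu)_S$. Then $h_z$ is independent of $X_{\mathcal V\setminus S}$, while $h_u-h_z$ is a function of $X_{\mathcal V\setminus S}$. Thus $\Pi_Sh_u=h_z$, and so $M_Wh_u=h_{Q_W^{-1}Qu}$. By Lemma 1(iii),

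$$v_W(h_u)-var(h_u)=u^\top(Q_W-Q)u=-2\sum_{(i,j)\text{ cut by }W}Q_{ij}u_iu_j .$$

This is additive over cut edges, which gives equality in Theorem 1.

On the cube with adjacency matrix $A$, take $Q=I-(\rho/k)A$, and let $W^j$ split the nodes by their $j$th coordinate. On linear functions, $M_V$ acts as $Q$, whose least eigenvalue is $1-\rho$. The maximal correlation of jointly Gaussian vectors is attained by linear functions (Kolmogorov and Rozanov 1960). The argument of Lemma 1(i), restricted to linear functions, therefore gives $\gamma_V=\rho$.

For the all-ones vector $u$, the function $h_u$ is an eigenfunction of every $M_{W^j}$, with eigenvalue

$$\frac{1-\rho}{1-(k-1)\rho/k}=1-r .$$

Hence $Fh_u=p(r)h_u$, in the notation of the proof of Theorem 2. ∎

**Proof of Theorem 4:** We first allow the potentials to depend on the edge.

*Step 1: the field.* Fix $\beta,\eta\in(0,1)$ and a positive integer $m$. Set

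$$w_{12}=w_{34}=\frac{1+\rho_0}4,\qquad w_{13}=w_{24}=\frac{1-\rho_0}4 .$$

Let $J^0_{12}=-1$, and let $J^0_e=1$ on the other three edges. Each node has state space $\{\pm1\}^m$ and a constant node potential. The edge potentials are

$$\psi_e(x,x')=\prod_{l=1}^m(1+\beta J^0_ex_lx'_l)+\eta w_e\prod_{l=1}^m(1-\beta J^0_ex_lx'_l).$$

For $J\in\{\pm1\}^{\mathcal E}$, call $e$ a *defect* if $J_e\ne J_e^0$. Let $\omega(J)$ be the product of $\eta w_e$ over the defects, and let $\kappa=\prod_eJ_e$. Thus $\kappa=1$ exactly when the number of defects is odd.

Expanding the product of the four potentials gives $\pi=\sum_J\Pr(J)\,\mu_J^{\otimes m}$, where

$$\mu_J(s)=\frac{\prod_{(i,j)\in\mathcal E}(1+\beta J_{ij}s_is_j)}{16(1+\kappa\beta^4)},\qquad\Pr(J)\propto\omega(J)(1+\kappa\beta^4)^m ,$$

and $s\in\{\pm1\}^4$. We regard $J$ as a latent variable.

As $m\to\infty$, we have $\alpha:=\Pr(\kappa=1)\to1$. The law of $J$ given $\kappa=1$ is proportional to $\omega$ and does not depend on $m$. We mark moments under this law with the subscript $\eta$. As $\eta\to0$, it converges to the law with a single defect, located at $e$ with probability $w_e$.

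*Step 2: a lower bound for the trees.* On each edge,

$$\mathbb E_{\mu_J}[s_is_j]=J_{ij}\,\frac{\beta+\kappa\beta^3}{1+\kappa\beta^4},$$

which has the sign of $J_{ij}$. By the law of large numbers, the sign of $X_i\cdot X_j$ equals $J_{ij}$ with probability tending to one. Taking these signs on the edges $12$ and $34$ as test functions gives

$$\liminf_{m\to\infty}\gamma_W\ge|corr_\eta(J_{12},J_{34})| . \tag{7}$$

The indicators of two disjoint events, each of probability $w$, have correlation $-w/(1-w)$. So as $\eta\to0$, the right side of (7) tends to $(1+\rho_0)/(3-\rho_0)$.

*Step 3: an upper bound for the CB.* Let $f(X_1,X_4)$ and $g(X_2,X_3)$ have mean zero and variance one. Put $\bar f=\mathbb E[f\mid J]$ and $\bar g=\mathbb E[g\mid J]$. Then

$$\mathbb E[fg]=\mathbb E\,cov(f,g\mid J)+\mathbb E[\bar f\bar g;\kappa=-1]+\mathbb E[\bar f\bar g;\kappa=1]. \tag{8}$$

We bound the three terms uniformly in $f$ and $g$.

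*First term.* Let $\delta(\beta)$ be the largest, over $J$, of the maximal correlations between $(s_1,s_4)$ and $(s_2,s_3)$ under $\mu_J$. As $\beta\to0$, each $\mu_J$ tends to the uniform law, so $\delta(\beta)\to0$. For independent pairs $(U_l,U_l')$, Witsenhausen (1975) proved that

$$\gamma\big((U_l)_l,(U'_l)_l\big)=\max_l\gamma(U_l,U'_l).$$

The first term of (8) is therefore at most $\delta(\beta)\,\mathbb E\sqrt{var(f\mid J)\,var(g\mid J)}\le\delta(\beta)$.

*Second term.* Put $\sigma=J_{12}J_{24}$ and $\sigma'=J_{13}J_{34}$, so that $\kappa=\sigma\sigma'$. Summing out $x_2$ and $x_3$ gives

$$\Pr(J,x_1,x_4)\propto\omega(J)\,\Lambda_\sigma\Lambda_{\sigma'},\qquad\Lambda_\pm=\prod_{l=1}^m(1\pm\beta^2x_{1,l}x_{4,l}). \tag{9}$$

Fix $J$ with $\kappa=-1$, and let $p_J=\Pr(J\mid X_1,X_4)$. Among the sign vectors there is one with $\sigma=\sigma'=1$ and one with $\sigma=\sigma'=-1$. Comparing their weights in (9) with that of $J$, we get

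$$p_J\le C\,\frac{\Lambda_+\Lambda_-}{\max(\Lambda_+^2,\Lambda_-^2)}=C\,\theta^{|X_1\cdot X_4|},\qquad\theta=\frac{1-\beta^2}{1+\beta^2},$$

where $C=\max\omega/\min\omega$ does not depend on $m$.

The product $\Lambda_+\Lambda_-=(1-\beta^4)^m$ is constant, so $(X_1,X_4)$ is uniform given this $J$. Then $X_1\cdot X_4$ is a sum of $m$ independent uniform signs, and hence $\mathbb E[p_J\mid J]\to0$ as $m\to\infty$. By Cauchy–Schwarz,

$$\big(\Pr(J)\bar f(J)\big)^2=\big(\mathbb E[fp_J]\big)^2\le\mathbb E[p_J^2]=\Pr(J)\,\mathbb E[p_J\mid J].$$

Divide by $\Pr(J)$ and sum over the eight sign vectors with $\kappa=-1$. This shows that $\mathbb E[\bar f^2;\kappa=-1]\to0$ uniformly in $f$. Since $\mathbb E\bar g^2\le1$, the second term of (8) tends to zero uniformly.

*Third term.* On $\{\kappa=1\}$, (9) shows that $\bar f$ is a function of the sign $\sigma$ alone. By symmetry, $\bar g$ is there a function of $\tau=J_{12}J_{13}$ alone. Functions of a sign are affine. Moreover,

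$$\alpha\,\mathbb E_\eta\bar f^2\le1,\qquad|\alpha\,\mathbb E_\eta\bar f|=|\mathbb E[f;\kappa=-1]|\le\sqrt{1-\alpha},$$

and likewise for $g$. The third term of (8) thus satisfies

$$\alpha\,cov_\eta(\bar f,\bar g)+\alpha\,\mathbb E_\eta\bar f\;\mathbb E_\eta\bar g\le|corr_\eta(\sigma,\tau)|+\frac{1-\alpha}\alpha .$$

Combining the three bounds,

$$\limsup_{m\to\infty}\gamma_V\le\delta(\beta)+|corr_\eta(\sigma,\tau)|. \tag{10}$$

Under the single-defect law, $\sigma$ and $\tau$ are uniform signs, because $w_{12}+w_{24}=w_{12}+w_{13}=\frac12$. Their product $J_{13}J_{24}$ equals $-1$ with probability $(1-\rho_0)/2$. Hence $corr_\eta(\sigma,\tau)\to\rho_0$ as $\eta\to0$.

*Step 4: the limit.* Let $\Phi(x)=(1+x)/(3-x)$. Choose $\beta$ and $\eta$ small, and then $m$ large. By (7) and (10), we obtain a sequence of fields with

$$\gamma_V\le\rho_0+o(1),\qquad\gamma_W\ge\Phi(\rho_0)-o(1).$$

Theorem 3 gives $\gamma_W\le\Phi(\gamma_V)$, and $\Phi$ is continuous and strictly increasing. Therefore $\gamma_V\to\rho_0$ and $\gamma_W\to\Phi(\rho_0)$.

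*Step 5: common potentials.* Fix one of these fields, and enlarge the state space to $\{1,2,3,4\}\times\{\pm1\}^m$. Let $\psi((i,x),(j,x'))$ equal $\psi_{ij}(x,x')$ if $ij$ is an edge, and $1$ otherwise. This potential is symmetric. Let node $i$ observe $y_i=i$. Let $\phi((j,x),y)$ equal $1$ if $j=y$, and $\zeta>0$ otherwise.

For either partition, write $\pi(z,z')\propto\nu(z)\nu'(z')\Psi(z,z')$. Here $z,z'$ are the two block configurations, $\nu,\nu'$ collect the node potentials, and $\Psi>0$ collects the edge potentials. The maximal correlation is the second singular value of the matrix

$$\frac{\pi(z,z')}{\sqrt{\pi(z)\pi(z')}}=\frac{\sqrt{\nu(z)\nu'(z')}\;\Psi(z,z')}{\sqrt{\sum_{u'}\Psi(z,u')\nu'(u')\,\sum_u\Psi(u,z')\nu(u)}} .$$

The denominator on the right stays positive at $\zeta=0$. As $\zeta\to0$, the matrix thus converges to that of the original field, padded with zeros. Both $\gamma_V$ and $\gamma_W$ converge to their original values, so a small $\zeta$ completes the proof. ∎
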